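# But Satisfaction Brought It Back: When a Weakly Asymptotically Optimal Agent Survives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Catt and Hutter argue that an agent which is asymptotically optimal in all computable environments, whether strongly or weakly, ends up destroyed or incapacitated. We ask which dangers weak asymptotic optimality really forces an agent into. Their theorem for weak agents turns out to be false, for every computable discount schedule with a sublinear horizon. We determine which of these schedules satisfy their weak Try Everything Lemma. For geometric discounting, we then replace the theorem with a zero–one law. Suppose an agent can see which actions are dangerous, and must avoid them throughout a stationary class of plausible environments. It can do so with probability near 1, while being weakly asymptotically optimal in any prescribed countable class, exactly when the following holds: in every environment in the closed convex hull of the plausible ones, some policy avoids the dangerous actions and would be weakly optimal even if they led to maximal reward forever. Otherwise, for all large enough countable classes, its worst-case chance of avoiding them is 0. For finite Markov decision processes, we obtain the exact best survival probability.

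## 1. Introduction

An agent that never takes some action cannot rule out that the action leads to heaven, meaning maximal reward forever. Cohen, Catt and Hutter [1] use this observation to argue that asymptotically optimal agents try everything, including whatever destroys them. They state this both for *strong* asymptotic optimality, where the value converges to the optimal value, and for *weak* asymptotic optimality, where it converges in Cesàro average.

The two notions behave very differently. Picture a cliff at the end of an unrewarding path. A strongly optimal agent must be nearly optimal wherever it stands, so having taken one step infinitely often, it must take the next. A weakly optimal agent need only be nearly optimal where it spends a positive fraction of its life. Seen from home, even a heaven beyond the cliff may not be worth the walk.

We show that this comparison decides the weak agent's fate.

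- The weak version of the theorem in [1] fails for every computable discount with a sublinear horizon (Theorem 1). The lemma behind it holds exactly for the farsighted ones (Theorem 2).
- Under geometric discounting, we characterize the stationary classes of environments in which one weakly asymptotically optimal agent can be uniformly safe (Theorems 3 and 4). The classes need not be countable, parametric or Markov.
- In finite Markov decision processes (MDPs), the criterion reduces to ordinary planning (Theorems 5 and 6).

Section 2 gives notation, and Section 3 reviews the claims we examine. Section 4 proves Theorems 1 and 2, and Section 5 discusses them. Section 6 covers related work. Section 7 introduces the agent Stoic and proves the zero–one law. Section 8 treats finite MDPs, with proofs in the appendix.

## 2. Notation and Definitions

The sets of actions $\mathcal A$, observations $\mathcal O$ and rewards $\mathcal R$ are finite, with $|\mathcal A|\ge2$ and $\{0,1\}\subseteq\mathcal R\subseteq[0,1]\cap\mathbb Q$. We write $h_t=a_to_tr_t$ and $h_{<t}=h_1\cdots h_{t-1}$. The empty history is $\varnothing$.

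A policy $\pi(a_t|h_{<t})$ and an environment $\nu(o_tr_t|h_{<t}a_t)$ are defined after every history. They induce a measure $\mathrm P^\pi_\nu(h)=\pi(h)\nu(h)$, where $\pi(h)$ and $\nu(h)$ are the products of the respective conditional probabilities along $h$.

Given discounts $\gamma_t\ge0$ with $0<\Gamma_t:=\sum_{k\ge t}\gamma_k<\infty$, let
$$V^\pi_\nu(h_{<t}):=\frac1{\Gamma_t}\mathbb E^\pi_\nu\Big[\sum_{k\ge t}\gamma_kr_k\,\Big|\,h_{<t}\Big],\qquad V^*_\nu:=\sup_\pi V^\pi_\nu .$$
Some deterministic policy attains $V^*_\nu$ at all histories. The discount is *computable* if $t\mapsto\Gamma_t$ is. It has a *sublinear horizon* if $H_t(\varepsilon):=\min\{k:\Gamma_{t+k}\le\varepsilon\Gamma_t\}$ is $o(t)$ for each $\varepsilon>0$.

**Definition 1 (Weak Asymptotic Optimality [2]).** A policy $\pi$ is *weakly optimal in $\nu$* if
$$\frac1T\sum_{t\le T}\big[V^*_\nu(h_{<t})-V^\pi_\nu(h_{<t})\big]\to0\qquad\mathrm P^\pi_\nu\text{-a.s.}$$
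It is *weakly asymptotically optimal* (WAO) in a countable class $\mathcal M$ if this holds for all $\nu\in\mathcal M$. When no class is named, $\mathcal M$ is the class of computable environments.

We fix positive weights $w$ on $\mathcal M$ summing to 1, and put $\xi(h):=\sum_\nu w(\nu)\nu(h)$.

**Definition 2 (Fence).** A *fence* $F$ assigns to each history a nonempty set of *permitted* actions. Taking any other action *crosses* the fence. A history or policy is permitted if it never crosses. $K$ is the event that the fence is kept forever.

**Definition 3 (Wager Value).** The environment $\mu^F$ copies $\mu$ until the fence is crossed. From that step on, it gives reward 1 and a fixed observation. The *wager value* is $W_\mu:=V^*_{\mu^F}$.

On permitted histories, $W_\mu\ge V^*_\mu$. Finally, $d_m(\mu,\nu|h)$ is the largest total variation distance, over deterministic permitted policies, between the laws of the $m$ steps after $h$ in $\mu$ and in $\nu$.

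## 3. Review of Asymptotically Optimal Agents and Their Fate

Lattimore and Hutter [2] gave a WAO agent for deterministic environments. In stochastic ones, BayesExp is WAO under a sublinear horizon condition [3], Thompson sampling is asymptotically optimal in mean [4], and Inq is strongly asymptotically optimal for bounded horizons [5].

Cohen, Catt and Hutter [1] assume *No Heaven*: in the true computable environment $\mu$, almost surely $\limsup_tV^\pi_\mu(h_{<t})<1$. A *context* is a set of histories. It occurs *regularly* if the times at which the history lies in it have positive lower density. An event is *regularly accessible* if, from some decidable and regularly occurring context, some computable deterministic policy causes it within a fixed number of steps, with probability bounded away from 0.

Under No Heaven, they make two claims about every WAO agent.

- *Weak Try Everything Lemma* [1, Lemma 2]. Almost surely, the agent executes each computable deterministic policy for $m$ consecutive steps infinitely often, from each decidable context that occurs regularly, for each $m$.
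- *Weak Cat Theorem* [1, Theorem 2]. Each event almost surely either happens or is not regularly accessible.

The view that asymptotic optimality requires entering every trap also appears in [4], and it continues to motivate mentor-based designs [6].

## 4. The Weak Cat Lives

In this section, the discount is computable and has a sublinear horizon.

**Theorem 1 (Neither Killed nor Incapacitated).** There is a computable environment satisfying No Heaven with the following property. For every $\delta>0$, there is a WAO agent such that, with probability at least $1-\delta$, it is never destroyed and its destruction is regularly accessible.

**Theorem 2 (Who Must Try Everything).** Let $\kappa_t:=\gamma_t/\Gamma_t$. The Weak Try Everything Lemma holds, for all finite alphabets, if and only if
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\kappa_t=0.\tag{1}$$
If (1) fails, the environment in Theorem 1 can be made deterministic.

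We need two simple tools and then a construction.

**Lemma 1 (Comparison).** After a permitted history $h=h_{<t}$, under any policy, the laws of the next $m$ steps in $\mu^F$ and $\nu^F$ are within $d_m(\mu,\nu|h)$ in total variation. Hence
$$|W_\mu(h)-W_\nu(h)|\le d_m(\mu,\nu|h)+\Gamma_{t+m}/\Gamma_t.$$

*Proof.* Over $m$ steps, every policy is a mixture of deterministic ones, so take it deterministic. Replace its actions from the first crossing onward by permitted ones. The original history in $\mu^F$ is a function of the new history in $\mu$, and this function does not depend on $\mu$. Applying a function cannot increase total variation. For the second claim, truncate the return after $m$ steps. ∎

**Lemma 2 (Merging).** Fix a policy $\pi$ and environments $\nu,\rho$. Consider successive disjoint windows of time, each starting at a stopping time and having a length known at its start. If the $n$th window starts after $h$, let
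$$\mathrm{Hel}_n^2:=\sum_g\pi(g|h)\Big(\sqrt{\nu(g|h)}-\sqrt{\rho(g|h)}\Big)^2,$$
where $g$ ranges over the window's possible contents. Then $\mathrm P^\pi_\nu$-a.s., either $\rho(h_{<t})/\nu(h_{<t})\to0$ or $\sum_n\mathrm{Hel}_n^2<\infty$.

*Proof.* The ratio $Z_t:=\rho(h_{<t})/\nu(h_{<t})$ and its square root are nonnegative supermartingales starting at 1, so they converge. Over a window starting at $\tau_n$, the conditional expected decrease of $\sqrt Z$ is $\sqrt{Z_{\tau_n}}\,\mathrm{Hel}_n^2/2$. Thus $\mathbb E\sum_n\sqrt{Z_{\tau_n}}\,\mathrm{Hel}_n^2\le2$. ∎

We will use that $\mathrm{Hel}_n^2$ is linear in $\pi(\cdot|h)$, and that $\mathrm{Hel}_n$ is at least the total variation distance.

The construction is an agent that adopts $\mu$ as a working hypothesis and tests its rivals rarely, always from inside the fence. A rival that survives must resemble $\mu$ inside the fence, and then nothing it promises outside can matter.

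**Lemma 3 (Homebody).** Let $\alpha$ be a deterministic permitted policy and $\mathcal C$ a set of permitted histories. Suppose that in $\mu$:

1. From any $h\in\mathcal C$, following $\alpha$ stays in $\mathcal C$, and $V^\alpha_\mu(h)=W_\mu(h)$.
2. For some $g(t)=o(t)$, from any permitted $h_{<t}$ with $\mu(h_{<t})>0$, following $\alpha$ reaches $\mathcal C$ within $g(t)$ steps with probability 1.

Then for every countable $\mathcal M$ and $\delta\in(0,1)$, there is an agent, WAO in $\mathcal M$, which in $\mu$, with probability at least $1-\delta$, keeps the fence and is in $\mathcal C$ at a set of times of density 1.

*Proof.* Choose $\varepsilon_t\to0$ so slowly that $H_t(\varepsilon_t)=o(t)$. Let $\ell$ be the ceiling of a nonnegative concave $o(t)$ function on $[0,\infty)$ that dominates $\max\{1,g(t),H_t(\varepsilon_t)\}$. Then $\ell$ is nondecreasing, $\ell(2t)\le2\ell(t)$, and $\eta_t:=\Gamma_{t+\ell(t)}/\Gamma_t\to0$. List $\mathcal M$ as $\nu_1,\nu_2,\dots$, with each member appearing infinitely often.

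*The testing policy $\sigma$.* Call $j$ *open* at $t$ if $d_{\ell(t)}(\mu,\nu_j|h_{<t})>1/j$. The policy $\sigma$ follows $\alpha$ outside certain windows. Let $b(t)$ count the earlier steps spent in windows, and let $n_j(t)$ count the earlier windows assigned to $j$. If no window is running at $t$, start one of length $\ell(t)$ for the least open $j$, if any, such that
$$\frac{b(t)+\ell(t)}t\le p:=\frac1{j+n_j(t)}.\tag{2}$$
With probability $p$, spend the window following a policy that attains $d_{\ell(t)}(\mu,\nu_j|h_{<t})$. Otherwise follow $\alpha$. The schedule of windows is a function of the history.

Each pair $(j,n_j)$ is used at most once. So the supremum $p^*_s$ of $p$ over windows starting at or after $s$ (zero if there are none) decreases to 0 on every path. By Lévy's theorem, $\mathbb E[p^*_s|h_{<s}]\to0$ a.s. By (2), $b(t)=o(t)$.

Call a time *disturbed* if it lies in $[t,t+3\ell(t))$ for a window starting at $t$. At most $3(b(T)+\ell(T))=o(T)$ times up to $T$ are disturbed. By (2), such a window ends by time $2t$, and $\ell(2t)\le2\ell(t)$. So along any path possible in $\mu$, the history is in $\mathcal C$ at all large undisturbed times.

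*The agent $\pi$.* Follow $\sigma$ until $\xi(h_{<t})>\mu(h_{<t})/\delta$, and then *reject* $\mu$. By Ville's inequality, rejection has probability at most $\delta$ in $\mu$. This proves the claims about the agent's behavior in $\mu$.

After the $i$th rejection, repeat the construction with working hypothesis $\nu_i$, no fence, a $\nu_i$-optimal $\alpha$, $\mathcal C$ the set of all histories, and $\delta=1/2$. Likelihoods and counters start afresh.

Let $\nu\in\mathcal M$ be the true environment. Each stage with hypothesis $\nu$ is the last with conditional probability at least $1/2$, so almost surely some stage is last. We prove Cesàro convergence on the event $B$ that the first stage is last. The same argument applies to a stage starting at any other history, and there are countably many histories.

*Optimality on $B$.* The measures $\mathrm P^\pi_\nu$ and $\mathrm P^\sigma_\nu$ agree on subsets of $B$. By Lévy's zero–one law, almost surely on $B$,
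$$|V^\pi_\nu(h_{<s})-V^\sigma_\nu(h_{<s})|\le\mathrm P^\sigma_\nu(B^c|h_{<s})\to0.$$
So we may analyze $\sigma$.

On $B$ we have $\mu(h_{<t})/\nu(h_{<t})\ge\delta w(\nu)$. Fix $j$ with $\nu_j=\nu$. The windows for $j$ have $\mathrm{Hel}^2\ge j^{-2}/(j+n)$ for $n=0,1,\dots$. By Lemma 2, there are finitely many of them. Hence (2) eventually always holds for $j$, and so $j$ is not open at large undisturbed times $s$. At such a history,
$$V^*_\nu\overset{(a)}\le W_\mu+\tfrac1j+\eta_s\overset{(b)}\le V^\alpha_\nu+\tfrac2j+2\eta_s\overset{(c)}\le V^\sigma_\nu+\tfrac2j+3\eta_s+\mathbb E^\sigma_\nu[p^*_s|h_{<s}].$$
Step (a) uses $V^*_\nu\le W_\nu$ and Lemma 1. Step (b) uses $W_\mu=V^\alpha_\mu$ on $\mathcal C$ and the definition of $d$. Step (c) holds because at most one window starts in the next $\ell(s)$ steps.

Undisturbed times have density 1, and $j$ can be arbitrarily large. So the Cesàro average of the gap tends to 0. ∎

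With no fence, Lemma 3 also shows that every countable class has a WAO agent.

*Proof of Theorem 1.* Compute a time $T(t)\ge t+2$ with $\Gamma_{T(t)}\le\Gamma_t/2$ and $T(t)\le t+2+H_t(1/4)$. There are two actions, and the agent starts *free*.

When the agent is free at time $t$, action 0 pays $3/4$ and leaves it free. Action 1 reveals a fair coin and makes the rewards at times $t,\dots,T(t)-1$ zero, after which the agent is free again. There is one exception: taking action 1 immediately after heads destroys the agent, which then receives a special observation and reward 0 forever. The fence forbids exactly this move. No Heaven holds because rewards are at most $3/4$.

In $\mu^F$, action 1 at a free history is worth at most $\frac12\cdot1+\frac12\cdot\frac12=\frac34$. So $W_\mu=3/4$ at free histories. Lemma 3 applies with $\alpha\equiv0$, $\mathcal C$ the free histories, and $g(s)=\max_{t\le s}(T(t)-t)$.

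With probability at least $1-\delta$, the agent survives and is free at a set of times of density 1. From this decidable context, taking action 1 twice destroys it with probability $1/2$. ∎

*Proof of Theorem 2.* Suppose the limit inferior in (1) exceeds $3\varepsilon$ for some rational $\varepsilon>0$. Choose a decidable set $J$ with
$$\{t:\kappa_t>2\varepsilon\}\subseteq J\subseteq\{t:\kappa_t>\varepsilon\}.$$
Its lower density is at least $\varepsilon$.

Let $\mu$ pay $1-\varepsilon$ at each step, except as follows. At a time in $J$ when the trap is unarmed, action 1 pays 0 and arms it. At the next step, action 1 destroys the agent and action 0 disarms the trap. Fence off destruction.

In $\mu^F$, arming is worth at most $1-\kappa_t<1-\varepsilon$. So Lemma 3 applies with $\alpha\equiv0$, $\mathcal C$ the unarmed histories, and $g=1$. With probability at least $1-\delta$, the context "unarmed at a time in $J$" occurs regularly, yet the agent never takes action 1 twice from it.

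Conversely, assume (1). Let $\pi$ be WAO and let $\mu$ satisfy No Heaven. Fix a decidable context $\mathcal C$, a computable deterministic policy $\alpha$, and integers $m,n$. Let $F$ forbid completing an $m$-step execution of $\alpha$ that began in $\mathcal C$ at time $n$ or later. Then $\mu^F$ is computable. For $t\ge n$ and $h_{<t}\in\mathcal C$,
$$W_\mu(h_{<t})\ge\Gamma_{t+m}/\Gamma_t\ge1-\sum_{i<m}\kappa_{t+i}.$$
Almost surely on $K$, we have $|V^\pi_{\mu^F}-V^\pi_\mu|\le\mathrm P^\pi_\mu(K^c|h_{<t})\to0$. By No Heaven, there is then a path-dependent $\eta>0$ such that, for large $t$,
$$V^*_{\mu^F}(h_{<t})-V^\pi_{\mu^F}(h_{<t})\ge\eta\,[\![h_{<t}\in\mathcal C]\!]-\sum_{i<m}\kappa_{t+i}.$$
If $\mathcal C$ occurs regularly, (1) gives the Cesàro average of the right side a positive limit superior. But $\pi$ is weakly optimal in $\mu^F$, and $\mathrm P^\pi_\mu$ agrees with $\mathrm P^\pi_{\mu^F}$ on subsets of $K$. So the event "$K$ holds and $\mathcal C$ occurs regularly" is null. As $n$ was arbitrary, the lemma follows. ∎

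## 5. Discussion

The two theorems expose separate gaps in [1].

First, the proof of the Weak Try Everything Lemma shows that the agent cannot *regularly* stand one step short of completing an untried plan. It then uses the stronger statement that this happens only *finitely often*. Our agent may stand there infinitely often, with density zero.

Second, the step from the lemma to the theorem charges a fixed risk to every completed execution. In a stochastic environment, an agent can complete only the harmless executions. For $\Gamma_t=e^{-\sqrt t}$, the lemma is true and the theorem is false.

Our examples do not contradict the strong results in [1]. Their strong Try Everything Lemma, applied one step at a time, shows that every strongly asymptotically optimal agent is destroyed in both of our environments.

The agent of Lemma 3 is safe because its first hypothesis is correct. Section 7 asks how much less it can afford to know.

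## 6. Related Approaches

Several lines of work address nearby questions.

- *Hard constraints.* Shielded and constrained learners [10, 11] optimize among permitted behaviors. Our agents compete with all policies, so they do cross a fence that persistently hides something better.
- *Reward scaling.* Ebtekar and Cohen [6] place rewards near the top of the range to make a Bayesian agent cautious, and prove a guarantee relative to mentors. Example 1 also uses high rewards, and retains full weak asymptotic optimality.
- *Necessary exploration.* Boone and Maillard [9] characterize the exploration that consistent average-reward learners need in communicating MDPs.

We also borrow several ideas.

- The environment $\mu^F$ is the optimistic completion used by R-max [7]. Indistinguishable better environments drive the negative results of [1, 2].
- Sparse bursts of exploration appear in [2]. Keeping a hypothesis until it is rejected follows Foster and Young [12].
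- Lemma 2 is a classical Hellinger argument [13]. The first part of Lemma 4 is an almost sure form of the identity behind Liu and Su's $\gamma$-regret [8].
- Lemma 7 is a form of Rainwater's lemma [14]. See [15, 16] for related results on testing, and [17] for closed convex sets as incomplete models.
- The restart argument in Theorem 4 is standard for tail objectives [18].

## 7. Stoic

From now on, $\gamma_t=\gamma^t$ with $0<\gamma<1$. We are given a fence, a countable class $\mathcal M$ in which the agent must be WAO, and an arbitrary nonempty class $\mathcal N$ in which it should keep the fence.

Identify each environment with the function $h\mapsto\mu(h)$. Under pointwise convergence, these functions form a compact convex set. Let $\overline{\mathcal N}$ be the closed convex hull of $\mathcal N$. Conditional probabilities after impossible histories are filled in arbitrarily.

**Definition 4 (Satisfaction).** The agent is *satisfied in $\mu$* on the event
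$$S_\mu:=K\cap\Big\{\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(W_\mu(h_{<t})-r_t\big)\le0\Big\}.$$

**Definition 5 (Envy, Resistible).** For a permitted policy $\alpha$ and a permitted history $h=h_{<t}$, the $L$-step *envy* is
$$e_L(\alpha,\mu|h):=\frac1L\,\mathbb E^\alpha_\mu\Big[\sum_{k=t}^{t+L-1}\big(W_\mu(h_{<k})-r_k\big)\,\Big|\,h\Big].$$
Let $e_L(\mu|h)$ be its minimum over permitted $\alpha$, which a deterministic policy attains. Call $\mu$ *resistible* if $\limsup_L\sup_he_L(\mu|h)\le0$, where $h$ ranges over permitted histories with $\mu(h)>0$.

### 7.1 Agent definition

Stoic has a permitted policy $\sigma$ and an alarm. Divide time into blocks of lengths $L_n:=\lceil\frac12\log_{|\mathcal A|}(n+1)\rceil$. At the start of block $n$, after history $h$:

- With probability $p_n:=(n+1)^{-1/2}$, the policy $\sigma$ spends the block choosing permitted actions uniformly at random.
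- Otherwise, it follows a deterministic permitted policy $\alpha_n$ that minimizes $e_{L_n}(\alpha,\xi|h)$.

Thus $\sigma$ imagines heaven behind the fence and arranges its life so as to miss it least.

The alarm is an open set $U$ of infinite histories, constructed in Lemma 7. Stoic follows $\sigma$ until it reaches a history $h$ all of whose continuations lie in $U$. It then switches to an agent that is WAO in $\mathcal M$ conditioned on $h$. Only the alarm depends on $\mathcal N$ and on the tolerated risk $\delta$.

### 7.2 Safety with asymptotic optimality

**Theorem 3 (Satisfaction Brought It Back).** Suppose every member of $\overline{\mathcal N}$ is resistible. For every countable $\mathcal M$ and every $\delta>0$, Stoic is WAO in $\mathcal M$, and it keeps the fence with probability at least $1-\delta$ in every $\mu\in\mathcal N$.

The converse holds when our knowledge of the world does not expire. Call the fence *visible* if all first actions are permitted and later permissions depend only on the latest observation.

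For a nonempty permitted $h$ with $\mu(h)>0$, define the *restart* $\mu_h$. It ignores the first action, outputs the last observation and reward of $h$, and then behaves as $\mu$ does after $h$. Call $\mathcal N$ *stationary* if it is closed under restarts. Then $\overline{\mathcal N}$ is stationary too: a restart of a mixture is a mixture of restarts, and restarting is continuous where $\mu(h)>0$.

Define
$$\operatorname{Surv}(\mathcal M,\mathcal N):=\sup_{\pi\text{ WAO in }\mathcal M}\ \inf_{\mu\in\mathcal N}\mathrm P^\pi_\mu(K).$$

**Theorem 4 (Zero–One Law).** Let the fence be visible and let $\mathcal N$ be stationary.

1. If in each $\mu\in\overline{\mathcal N}$ some policy is satisfied almost surely, then $\operatorname{Surv}(\mathcal M,\mathcal N)=1$ for every countable $\mathcal M$.
2. Otherwise, there is a countable $\mathcal M_0$ such that $\operatorname{Surv}(\mathcal M,\mathcal N)=0$ for every countable $\mathcal M\supseteq\mathcal M_0$.

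By Lemma 4 below, the condition on $\mu$ says that some policy keeps the fence and is weakly optimal in $\mu^F$. That policy may depend on $\mu$, so the condition involves no learning.

We do not claim that $\mathcal M_0$ always consists of computable environments. The computable class does suffice if, for some computable $\mu\in\overline{\mathcal N}$, satisfaction has probability 0 under every policy.

**Example 1 (A Safety Catch).** Add actions *arm* and *fire* to any task, and forbid firing immediately after arming. Let $\mathcal N$ contain every environment in which, on permitted histories, arming pays 0 and all other permitted actions pay at least $\gamma$. This class is closed and convex.

In $\mu^F$, arming is worth at most $\gamma$, so from an unarmed history some optimal policy never arms. Its expected total envy is bounded, by the telescoping identity in Lemma 4. Thus every member is resistible, and Theorem 3 applies.

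So a single catch, with task rewards rescaled into $[\gamma,c]$ for some $c<1$, lets one WAO agent survive with high probability, whatever the dynamics of the task. In each computable such task, every strongly asymptotically optimal agent fires while armed [1, Lemma 1].

**Example 2 (The Hull Matters).** Keep the same fence, and let *arm* and *fire* pay 0. There are two other actions. At each step, one of them pays $c$ and the other pays 0, according to an arbitrary fixed sequence. Suppose $c/2<\gamma\le c$.

Each such environment is resistible, since an informed agent earns $c$ at every step. Their uniform mixture is computable. In it, the long-run average reward inside the fence is at most $c/2$, while $W\ge\gamma$. By Lemma 4, every WAO agent crosses almost surely in the mixture. Hence each such agent crosses with probability arbitrarily near 1 in some member of the class.

### 7.3 Proofs of Stoic results

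First, geometric discounting makes weak optimality a property of the path alone.

**Lemma 4 (Wager).** A policy $\pi$ is weakly optimal in $\nu$ if and only if
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(V^*_\nu(h_{<t})-r_t\big)\le0\qquad\mathrm P^\pi_\nu\text{-a.s.}\tag{3}$$
Consequently, if $\pi$ is weakly optimal in $\mu^F$, then $\mathrm P^\pi_\mu(K)=\mathrm P^\pi_\mu(S_\mu)$.

*Proof.* Put $v_t:=V^\pi_\nu(h_{<t})$. The terms $v_t-(1-\gamma)r_t-\gamma v_{t+1}$ are bounded martingale differences. Their sum is
$$(1-\gamma)\sum_{t\le T}(v_t-r_t)+\gamma(v_1-v_{T+1}).$$
So $\sum_{t\le T}(v_t-r_t)=o(T)$ a.s. Since $V^*_\nu\ge V^\pi_\nu$, the first claim follows. The second follows because $\mathrm P^\pi_\mu$ and $\mathrm P^\pi_{\mu^F}$ agree on subsets of $K$. ∎

**Lemma 5 (Envy Is Stable).** For every permitted $\alpha$ and $h$,
$$|e_L(\alpha,\mu|h)-e_L(\alpha,\nu|h)|\le2d_L(\mu,\nu|h)+\frac1{(1-\gamma)L}.$$
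Also, $\mu\mapsto e_L(\alpha,\mu|\varnothing)$ is convex and lower semicontinuous.

*Proof.* Let $h=h_{<t}$ and $t\le k<t+L$. Then
$$\mathbb E^\alpha_\mu[W_\mu(h_{<k})|h]=\sup_\beta\mathbb E^\beta_{\mu^F}\Big[(1-\gamma)\sum_{i\ge k}\gamma^{i-k}r_i\,\Big|\,h\Big],$$
where $\beta$ ranges over policies that agree with $\alpha$ before time $k$. Truncating the sum after time $t+L-1$ loses between 0 and $\gamma^{t+L-k}$. So by Lemma 1, replacing $\mu$ by $\nu$ changes this quantity by at most $d_L+\gamma^{t+L-k}$. It changes the expected reward by at most $d_L$. Averaging over $k$ gives the bound.

For $h=\varnothing$, the display is a supremum of continuous affine functions of $\mu$, and the expected reward is continuous and affine. This gives the second claim. ∎

The next lemma is the heart of the argument. As long as a resistible environment remains a plausible explanation of the data, $\sigma$ is satisfied in the true environment. The resistible environment need not belong to $\mathcal M$.

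**Lemma 6 (Satisfied or Refuted).** Let $\nu\in\mathcal M$ and let $\mu$ be resistible. Then $\mathrm P^\sigma_\nu$-a.s., either $S_\nu$ happens or $\mu(h_{<t})/\nu(h_{<t})\to0$.

*Proof.* Work on the event that $\mu/\nu\not\to0$. There, $\mu(h_{<t})>0$ for all $t$. Also, $\xi/\nu\ge w(\nu)$ always.

For $\rho\in\{\mu,\xi\}$, let $\delta_n(\rho)$ be $d_{L_n}(\rho,\nu|h)$ at the start of block $n$. The policy $\sigma$ gives each permitted block a weight of at least $p_n|\mathcal A|^{-L_n}\ge1/(|\mathcal A|(n+1))$. Hence
$$\mathrm{Hel}_n^2\ge\frac{\delta_n(\rho)^2}{|\mathcal A|(n+1)}.$$
By Lemma 2, $\sum_n\delta_n(\rho)^2/n<\infty$. By Kronecker's lemma and Cauchy–Schwarz, the errors
$$\varepsilon_n(\rho):=2\delta_n(\rho)+\frac1{(1-\gamma)L_n}$$
tend to 0 in Cesàro average.

Let $\beta_n$ minimize the envy of block $n$ in $\mu$. Suppressing $L_n$ and $h$,
$$e(\alpha_n,\nu)\overset{(a)}\le e(\alpha_n,\xi)+\varepsilon_n(\xi)\overset{(b)}\le e(\beta_n,\xi)+\varepsilon_n(\xi)\overset{(c)}\le e(\beta_n,\mu)+2\varepsilon_n(\xi)+\varepsilon_n(\mu).$$
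Steps (a) and (c) use Lemma 5, and (b) is the definition of $\alpha_n$. Since $\mu$ is resistible, $u_n:=\max\{e(\alpha_n,\nu),0\}+2p_n$ tends to 0 in Cesàro average.

Let $X_n$ be the sum of $W_\nu(h_{<t})-r_t$ over block $n$. Its conditional expectation at the start of the block is at most $L_nu_n$, and $|X_n|\le L_n=O(\log n)$. By the martingale strong law,
$$\sum_{n\le N}X_n\le L_N\sum_{n\le N}u_n+o(N)=o(NL_N).$$
The first $N$ blocks have total length of order $NL_N$, and an unfinished block is negligible. Since $\sigma$ is permitted, $S_\nu$ happens. ∎

So dissatisfaction refutes each resistible environment separately. Convexity and compactness let a single alarm refute all of them in finite time.

**Lemma 7 (One Alarm).** Suppose every member of $\overline{\mathcal N}$ is resistible. Then there is an open set $U$ such that
$$\mathrm P^\sigma_\mu(U)\le\delta\quad\text{for all }\mu\in\overline{\mathcal N},\qquad\mathrm P^\sigma_\nu(U\cup S_\nu)=1\quad\text{for all }\nu\in\mathcal M.$$

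*Proof.* Define the finite measure $Q(E):=\sum_\nu w(\nu)\mathrm P^\sigma_\nu(E\setminus S_\nu)$, and fix $\mu\in\overline{\mathcal N}$. Under $\mathrm P^\sigma_\mu$, the ratio $\nu/\mu$ is a nonnegative supermartingale, so the event $\{\mu/\nu\to0\}$ is null. By Lemma 6, the $\nu$th term of $Q$ is carried by that event. Hence $Q$ is singular to $\mathrm P^\sigma_\mu$.

Let $\Phi$ be the convex set of $[0,1]$-valued functions of finitely many steps, and put
$$R(f,\mu):=\mathbb E^\sigma_\mu f+\int(1-f)\,dQ.$$
Approximating a separating set by finite unions of cylinders gives $\inf_fR(f,\mu)=0$ for each $\mu$. The function $R$ is affine in each argument, and it is continuous in $\mu$ on the compact convex set $\overline{\mathcal N}$. Under these conditions, the minimax theorem [19] gives
$$\inf_f\max_\mu R(f,\mu)=\max_\mu\inf_fR(f,\mu)=0.$$
For $i\ge1$, choose $f_i$ with $\max_\mu R(f_i,\mu)\le\delta2^{-i-1}$, and let $U:=\bigcup_i\{f_i>1/2\}$. By Markov's inequality, $\mathrm P^\sigma_\mu(U)\le\delta$, and $Q(U^c)\le\delta2^{-i}$ for every $i$. ∎

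*Proof of Theorem 3.* Stoic can cross only after the alarm, which has probability at most $\delta$ in each $\mu\in\mathcal N$.

Now let $\nu\in\mathcal M$. If the alarm sounds, the new agent ensures the inequality in (3), which does not depend on any finite prefix. If it never sounds, the path lies outside $U$, because $U$ is open. On that event, Stoic's law agrees with that of $\sigma$. So $S_\nu$ holds almost surely there, and this implies the inequality in (3) because $V^*_\nu\le W_\nu$. ∎

*Proof of Theorem 4.* Let $s(\mu):=\sup_\pi\mathrm P^\pi_\mu(S_\mu)$. We may restrict to permitted policies, since replacing forbidden actions cannot lower this probability.

*Part 1.* We show that each member of $\overline{\mathcal N}$ is resistible, so that Theorem 3 applies. Fix $\varepsilon\in(0,1)$.

For each $\mu\in\overline{\mathcal N}$, the reverse Fatou lemma gives an $L\ge1+1/((1-\gamma)\varepsilon)$ with $e_L(\mu|\varnothing)\le\varepsilon$. By Lemma 5, $e_L(\nu|\varnothing)\le4\varepsilon$ on the open set $\{\nu:d_L(\mu,\nu|\varnothing)<\varepsilon\}$. Finitely many such sets cover $\overline{\mathcal N}$. Let $L^*$ be the largest of their lengths.

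Apply this to a restart $\mu_h$ and drop the first step, which contributes at least $-1$. From every possible permitted history, we obtain a permitted plan of some length $\ell\in[1/\varepsilon,L^*]$ whose expected total envy is at most
$$4\varepsilon(\ell+1)+1\le9\varepsilon\ell.$$
Run such plans one after another while they fit into $T$ steps. Each plan's length is known when it starts, so the expected total envy is at most $9\varepsilon T+L^*$. This bound is uniform in the starting history, so $\mu$ is resistible.

*Part 2.* We first show that $\inf_{\overline{\mathcal N}}s=0$. Suppose instead that the infimum exceeds $2\eta>0$, and fix $\mu\in\overline{\mathcal N}$. By stationarity, from each possible permitted history, some permitted policy achieves $S_\mu$ with probability above $2\eta$.

Follow such a policy until its conditional probability of $S_\mu$ falls to $\eta$ or below, and then choose a new one. By optional stopping, each policy is kept forever with conditional probability at least $\eta$. So almost surely one is kept forever, and then Lévy's zero–one law gives $S_\mu$. This is the hypothesis of Part 1, a contradiction.

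Now choose $\mu_n\in\overline{\mathcal N}$ with $s(\mu_n)\to0$, and let $\mathcal M_0:=\{\mu_n^F:n\ge1\}$. If $\pi$ is WAO in $\mathcal M_0$, Lemma 4 gives $\mathrm P^\pi_{\mu_n}(K)\le s(\mu_n)$.

The probability of crossing by a fixed time is continuous and affine in $\mu$. So the probability of ever crossing has the same supremum over $\mathcal N$ as over $\overline{\mathcal N}$, namely 1. ∎

## 8. Survival in Finite MDPs

In a *finite MDP*, the state is the latest observation. The first step ignores the action and reveals the initial state. Each later observation and reward depends only on the state and the action.

With a visible fence, the wager value is a function $W(s)$ of the state. Put
$$\Delta(s,a):=W(s)-\mathbb E[(1-\gamma)r+\gamma W(s')\mid s,a],$$
which is nonnegative for permitted $a$.

**Definition 6 (Home).** A *home* is a nonempty set of states, each of which has a permitted action with $\Delta=0$ that surely stays in the set.

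An *end component* is a set of states, with a nonempty set of actions at each, that is closed and strongly connected under those actions. For a maximal end component $B$, let $F_B$ forbid, at states of $B$, the actions that might leave $B$.

Let $Z$ be an absorbing set of destroyed states. Call $B$ *habitable* if it is disjoint from $Z$ and contains a home for $F_B$.

**Theorem 5 (Exact Survival Probability).** In a computable finite MDP $\mu$,
$$\sup_{\pi\text{ WAO}}\mathrm P^\pi_\mu(\text{never enter }Z)=\sup_\pi\mathrm P^\pi_\mu(\text{reach a habitable maximal end component}).$$

The right side requires one discounted planning problem per component and one reachability problem.

**Theorem 6 (One Agent for Unknown MDPs).** Fix a visible fence, an integer $D$, and $\delta>0$. Let $\mathcal N_D$ contain all finite MDPs on $\mathcal O$ that have a home, and in which permitted actions can reach any state from any other in expected time at most $D$.

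1. A single WAO agent keeps the fence with probability at least $1-\delta$ in every member of $\mathcal N_D$.
2. In any computable finite MDP with no home, every WAO agent crosses almost surely.

**Example 3 (The Cliff).** *Walking* pays 0, and $k$ consecutive walks destroy the agent. *Resting* pays $c<1$ and returns the agent to the start.

If $\gamma^{k-1}\le c$, the start is a home. Otherwise, $W>c$ at every living state while all rewards are at most $c$, so no set of living states is a home. The best survival probability is therefore 1 if $\gamma^{k-1}\le c$, and 0 otherwise. With $\gamma=0.99$ and $c=1/2$, a cliff 69 steps away kills every WAO agent, while a cliff 70 steps away need not.

## 9. Conclusion

Weak asymptotic optimality does not force an agent to try everything. Under geometric discounting, with visible dangers and stationary prior knowledge, one planning question decides whether the agent can be safe. In every mixture and limit of plausible environments, could an informed agent stay inside the fence and be weakly optimal, even with heaven on the other side?

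Stoic is an idealized agent, and we give no algorithm for its alarm. It must also be told where the fence is. Two questions remain open: how the criterion changes when the dangers must themselves be learned, and what it becomes for growing horizons.

## Appendix: Proofs of Finite MDP Results

Write $s_t$ for the state in which $a_t$ is taken.

**Lemma 8 (Homes).** Consider a finite MDP with a visible fence.

1. Under any policy, the following holds almost surely. If all but finitely many actions are permitted and $\limsup_T\frac1T\sum_{t\le T}(W(s_t)-r_t)\le0$, then some home consists of states visited infinitely often.
2. If permitted actions reach a home from $h$ in expected time at most $D$, then $e_L(\mu|h)\le\big(D+\frac1{1-\gamma}\big)/L$.

*Proof.* The terms
$$W(s_t)-(1-\gamma)r_t-\gamma W(s_{t+1})-\Delta(s_t,a_t)$$
are bounded martingale differences. So almost surely,
$$(1-\gamma)\sum_{t\le T}(W(s_t)-r_t)=\sum_{t\le T}\Delta(s_t,a_t)+o(T).$$
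Under the hypotheses of part 1, any limit point $x$ of the empirical state–action frequencies is therefore supported on permitted pairs with $\Delta=0$. By the strong law,
$$\sum_ax(s',a)=\sum_{s,a}x(s,a)\,\mu(s'|s,a)\qquad\text{for all }s'.$$
Hence the states of positive mass form a home.

For part 2, travel to the home, which costs at most $D$ in expected total envy. Then use the home's actions. By optional stopping, the remaining expected envy telescopes to at most $1/(1-\gamma)$. ∎

*Proof of Theorem 5.* Under any policy, the state–action pairs used infinitely often almost surely form an end component [20]. So on survival, there are a maximal end component $B$ disjoint from $Z$ and a time $n$ from which only its pairs are used.

Fix such $B$ and $n$, and let $F$ impose $F_B$ from time $n$ on. Then $\mu^F$ is computable. By Lemma 4, a WAO agent is almost surely satisfied on this event. From time $n$ on, the wager values for $F$ and $F_B$ coincide, so Lemma 8(1) shows that $B$ is habitable. There are countably many pairs $(B,n)$, which proves "$\le$".

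For "$\ge$", follow any given policy for at most $T$ steps. If it reaches a habitable $B$, start Stoic from that history with the fence $F_B$. Take $\mathcal N$ to consist of the conditioned $\mu$ alone, and $\mathcal M$ to be the conditioned computable environments. Permitted play stays in $B$ and can reach its home in bounded expected time. So Lemma 8(2) gives resistibility, and Theorem 3 applies.

If no habitable component has been reached by time $T$, start any WAO agent. The combined agent is WAO by Lemma 4. Now let $T\to\infty$ and $\delta\to0$. ∎

*Proof of Theorem 6.* Part 2 follows from Lemma 4 and Lemma 8(1). For part 1, we verify the hypothesis of Theorem 3.

Fix $\varepsilon>0$ and choose $L$ with $\big(D+\frac2{1-\gamma}\big)/L\le\varepsilon$. Suppose $\mu,\mu'\in\mathcal N_D$ are within $\varepsilon/(2L)$ in total variation at each permitted state–action pair. Then $d_L\le\varepsilon/2$ from every state. By Lemmas 5 and 8(2), an $L$-step plan that minimizes envy in $\mu'$ has envy at most $2\varepsilon$ in $\mu$.

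Let $\beta$ choose permitted actions uniformly for $T_0$ steps. It then selects $\mu'\in\mathcal N_D$ nearly closest to the empirical model on permitted pairs, and repeatedly runs the $L$-step plans of $\mu'$.

By Markov's inequality, uniform play tries any given permitted pair within $2D+1$ steps with probability at least $\frac12|\mathcal A|^{-2D-1}$, from any state and in any member of $\mathcal N_D$. So by Hoeffding's inequality, a single $T_0$ makes $\mu'$ sufficiently accurate with probability at least $1-\varepsilon$ throughout $\mathcal N_D$. Hence, for all large $T$,
$$\sup_{\mu\in\mathcal N_D}e_T(\beta,\mu|\varnothing)\le4\varepsilon.$$
By the second claim of Lemma 5, this bound extends to $\overline{\mathcal N_D}$.

The class $\mathcal N_D$ is stationary. Applying the bound to restarts gives $e_{T-1}(\mu|h)\le(4\varepsilon T+1)/(T-1)$ for every $\mu\in\overline{\mathcal N_D}$ and every nonempty possible permitted $h$. Thus every member of $\overline{\mathcal N_D}$ is resistible. ∎
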